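\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\toP}{\stackrel{\mathrm P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{\mathrm d}{\longrightarrow}}

\title{ARISE Revisited: A Corrected Limit Theorem and a Short Proof without Cross-Frequency Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the memory parameter is a basic step in modeling long-range dependence. The ARISE method of Zhang and Zhou inserts a wavelet-thresholded periodogram into the multivariate local Whittle criterion, and its main theorem asserts consistency and asymptotic normality. We show that this theorem is false as printed, already for Gaussian data. We then prove its conclusions, with the same limiting covariance, under one added rate condition and a positivity condition. If the wavelets resolve blocks of $T^{\delta}$ frequencies and the criterion uses $T^a$ frequencies, we need $a>\delta$ for consistency and $a>2\delta$ for normality, and both inequalities are sharp. The proof is short and quotes no result on long-memory processes. It estimates one Fej\'er integral and needs no covariances between distinct frequencies, no cumulants, and no preliminary rate for the estimator. For the ordinary periodogram the added conditions are automatic, and we obtain Shimotsu's theorem in full under fewer assumptions.
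\end{abstract}

\section{Introduction}

Long memory in a time series appears as a power law in its spectral density near frequency zero. The local Whittle method estimates the exponent from the first $m$ periodogram ordinates of a sample of size $T$. Its asymptotic theory is due to Robinson~\cite{rob95b} in one dimension, and to Lobato~\cite{lob} and Shimotsu~\cite{shi} in several.

Zhang and Zhou~\cite{zz} replace the periodogram by a wavelet-thresholded version and call the result the \textit{Aperiodic Spectrum Estimation} (ASE). Their Theorem~2, which we take as the main theorem, states that the ASE is consistent and asymptotically normal under Shimotsu's assumptions. Their Theorem~1 gives a rate for the estimated scale matrix.

Neither statement holds as printed. The assumptions allow all $m$ frequencies to lie in a single cell of the finest wavelet scale, where the thresholded periodogram cannot see the power law. A proof of the printed theorem is therefore impossible, and what we prove is a corrected theorem. Counterexamples show that neither term in our added rate condition can be omitted. We also assume a positivity condition, whose necessity we leave open.

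Our proof is simpler than the earlier ones known to us, even for the ordinary periodogram, in four places.
\begin{itemize}
\item The error in passing from the data to the innovations is bounded by Pythagoras' theorem, one frequency at a time.
\item The conditional variance in the martingale central limit theorem is controlled by the identity $\tr L^4=0$ for a strictly triangular matrix $L$. This replaces estimates of trigonometric sums.
\item One monotone compactness argument gives consistency, with no division of the parameter set into regular and singular regions.
\item The centered criterion converges with two derivatives on a fixed neighborhood. Its limit is explicit, so the sample Hessian is never computed.
\end{itemize}

Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:method} fixes the estimator. Section~\ref{sec:ta} states the results, Section~\ref{sec:app} specializes them, and Section~\ref{sec:con} concludes. The appendices contain all proofs.

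\section{Related Work}\label{sec:rw}

\noindent\textbf{About local Whittle estimation.} The closest work is that of Shimotsu~\cite{shi}, who found the limiting covariance. From him we take the device of discarding the lowest frequencies and the use of Oppenheim's inequality. From Robinson~\cite{rob95b} we take the approximation by the innovation periodogram, summation by parts, centered log-frequencies, and the reduction to a martingale. Lemma~\ref{lem:fejer} is a single-frequency form of his estimates~\cite{rob95a,rob95b}, which we reprove. The proofs in \cite{rob95b,shi,rob08,zz} establish a logarithmic rate for the estimator before treating the Hessian.

\medskip\noindent\textbf{About quadratic forms.} Giraitis and Koul~\cite{gk} give a streamlined theory of weighted periodogram sums for scalar processes with independent innovations. They also bound the approximation error by a Hilbert--Schmidt norm, but then expand that norm into covariances between pairs of frequencies. Eq.~\eqref{eq:pyth} below avoids the expansion. Central limit theorems for quadratic forms with small operator norm are classical; see \cite{gtt} for martingale differences. Our bound on triangular truncation is the exponent-four case of Macaev's theorem~\cite{gkr}, proved by the trick that M.~Riesz used for conjugate functions.

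\medskip\noindent\textbf{About smoothed spectra.} Wavelet thresholding of the periodogram was studied by Neumann~\cite{neu}, and thresholds built from local periodogram averages by Fryzlewicz, Nason and von Sachs~\cite{fns}. Pumi and Lopes~\cite{pl} insert a general spectral estimator into Shimotsu's criterion and assume that it approximates the spectrum or the filtered innovation periodogram well enough. A comparison of the latter kind appears without proof among the technical lemmas of \cite{zz}. Lemma~\ref{lem:wave} proves the comparison that we need.

\section{Our Setting}\label{sec:method}

We write $|\cdot|$ for the Euclidean norm of a vector or an $l\times l$ matrix. For larger matrices, $\|\cdot\|$ is the operator norm, $\|K\|_2^2=\tr K^*K$, and $\|K\|_4^4=\tr(K^*K)^2$. Real parts and the product $\odot$ are entrywise, and $\succeq$ is the positive semi-definite order. The notation $x\lesssim y$ means $x\le Cy$ for large $T$, with $C$ independent of $T$ and of running indices, and $x\asymp y$ means $x\lesssim y\lesssim x$.

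\subsection{Integrated Process}

We observe $X_1,\dots,X_T$ from the $\mathbb{R}^l$-valued process
\[
X_t=\sum_{k\ge0}A_k\eps_{t-k},\qquad \sum_k|A_k|^2<\infty,
\]
with orthonormal innovations. Its spectral density is $f=AA^*$, where $A(\lambda)=(2\pi)^{-1/2}\sum_kA_k\e^{\ii k\lambda}$. At $\lambda_j=2\pi j/T$, the periodogram is $I_j=w_jw_j^*$ with $w_j=(2\pi T)^{-1/2}\sum_{t=1}^TX_t\e^{\ii t\lambda_j}$. Put
\[
\Psi(\lambda,d)=\diag_p\big\{\lambda^{-d_p}\e^{\ii(\pi-\lambda)d_p/2}\big\}.
\]
The true parameters are $d^0\in(-1/2,1/2)^l$ and a real positive definite matrix $G$.

\subsection{Aperiodic Spectrum Estimation}

Following Algorithm~1 of \cite{zz}, we apply a discrete wavelet transform to the periodogram. Let $\mathfrak{J}$ be the retained family of real functions on $\mathbb{Z}/T\mathbb{Z}$, orthonormal for $\langle u,v\rangle=(2\pi/T)\sum_ku_kv_k$. It contains a constant function and has levels $i\ge0$ with $2^i\lesssim T^{1-\delta}$, where $0<\delta<1$. We use two properties, both of which hold for the Haar and periodized Daubechies systems.
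\begin{itemize}
\item A function of level $i$ is $O(2^{i/2})$ and is supported on $O(T2^{-i})$ consecutive points. Each point lies in $O(1)$ supports per level.
\item For an integer $b\asymp T^\delta$, the orthogonal projection $P$ onto the span of $\mathfrak{J}$ has entries $O(1/b)$, which vanish at circular distance greater than $b$ from the diagonal.
\end{itemize}
The matrix $P$ is symmetric and its rows sum to one. With the hard rule $\tau(z,\rho)=z1_{\{|z|>\rho\}}$ or the soft rule $\tau(z,\rho)=z(1-\rho/|z|)_+$, define the Hermitian matrices $J_j$ by
\begin{equation}\label{eq:J}
J_j^{pq}=\sum_{\varphi\in\mathfrak J}\tau\big(\langle\varphi,I^{pq}\rangle,\rho_\varphi^{pq}\big)\varphi_j,
\qquad
0\le\rho_\varphi^{pq}=\rho_\varphi^{qp}\le\eta_T\langle|\varphi|,|I^{pq}|\rangle .
\end{equation}
In \cite[Eq.~(7)]{zz}, $\eta_T\asymp(\log T/T)^{1/2}$. Our bound on $\rho$ covers the local weighted $l_1$ norms described there. It also covers the displayed formula, taken on the Fourier grid and in absolute value, namely $\rho_\varphi^{pq}=\eta_T|\langle\varphi,I^{pq}\rangle|$. We call these last thresholds \emph{literal}.

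Let $\Theta\subset\mathbb{R}^l$ be compact with $d^0\in\Theta$, and let $\bar\ell=m^{-1}\sum_{j=1}^m\log\lambda_j$. The ASE $\widehat d$ is any measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:crit}
\log\big|\det\widehat G(d)\big|-2\bar\ell\sum_pd_p,
\qquad
\widehat G(d)=\frac1m\sum_{j=1}^m\re\big[\Psi(\lambda_j,d)^{-1}J_j\Psi(\lambda_j,d)^{-*}\big].
\end{equation}
The cost of smoothing and thresholding will be measured by
\begin{equation}\label{eq:r}
r_T=\frac bm\log\Big(2+\frac mb\Big)+\eta_T\Big(\frac Tm\Big)^{2\gamma}\log T,
\qquad \gamma=\max(0,-d_1^0,\dots,-d_l^0).
\end{equation}
We also allow the ordinary periodogram $J=I$, for which we set $r_T=0$.

\section{Theoretical Analysis}\label{sec:ta}

We treat the scale matrix first, then the memory parameter, and finally the counterexamples.

\subsection{Convergence of the Scale Matrix}

Let $\mathcal F_t$ be the $\sigma$-field generated by $\eps_s$, $s\le t$.

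\begin{assumption}\label{a1}
As $\lambda\downarrow0$, $\Psi(\lambda,d^0)^{-1}f(\lambda)\Psi(\lambda,d^0)^{-*}\to G$, and $A$ is differentiable with $\Psi(\lambda,d^0)^{-1}A'(\lambda)=O(1/\lambda)$. The innovations satisfy $\E(\eps_t\mid\mathcal F_{t-1})=0$ and $\E(\eps_t\eps_t^\top\mid\mathcal F_{t-1})=\Id$, and the variables $|\eps_t|^2$ are uniformly integrable. Finally, $1/m+m/T\to0$.
\end{assumption}

\begin{assumption}\label{a2}
The convergence to $G$ in Assumption~\ref{a1} has error $O(\lambda^\alpha)$ for some $\alpha\in(0,2]$, and $\sup_t\E|\eps_t|^4<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$m^{1+2\alpha}/T^{2\alpha}\to0$ and $\log T=o(\sqrt m)$.
\end{assumption}

Assumption~\ref{a1} follows from the consistency hypotheses of \cite{zz}, and all three follow from its normality hypotheses. Here we read their $\mathbf 1_{l\times l}$ as the identity and their fourth-moment bound as uniform in $t$. We do not need their hypothesis that $\Psi^{-1}A$ has a real limit.

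\begin{theorem}\label{thm:G}
If Assumption~\ref{a1} holds and $r_T\to0$, then $\E|\widehat G(d^0)-G|\to0$. If Assumption~\ref{a2} also holds, then
\[
\E|\widehat G(d^0)-G|\lesssim m^{-1/2}+(m/T)^\alpha+r_T .
\]
\end{theorem}

\subsection{Consistency and Asymptotic Normality}

A wavelet estimate can be indefinite, and the criterion equals $-\infty$ wherever $\widehat G(d)$ is singular. The proof in \cite{zz} treats the $J_j$ as positive semi-definite. We make this explicit and allow an alternative.

\begin{assumption}\label{a4}
Either \textup{(i)} $J_1,\dots,J_m\succeq0$ with probability tending to one, or \textup{(ii)} $\Theta$ lies in the open set $\mathcal U=\{d: d_p>\max(d_p^0,0)-1/2\text{ for all }p\}$.
\end{assumption}

Case (i) holds for $J=I$, and for Haar wavelets with literal thresholds. Case (ii) puts no restriction on the wavelets. It holds for $\Theta=[0,1/2]^l$, and for $\Theta\subset[-\beta/2,0]^l$ with $\beta<1$. The latter cube contains the set $\Omega_\beta$, which is used in \cite{zz} and defined in \cite{pl}.

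\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a4} hold. If $r_T\to0$, then $\widehat d\toP d^0$. If in addition Assumptions~\ref{a2} and~\ref{a3} hold, $d^0$ is interior to $\Theta$, and $r_T\sqrt m\log m\to0$, then
\[
\sqrt m\,(\widehat d-d^0)\tod\mathcal N(0,\Sigma^{-1})
\quad\text{and}\quad
\widehat G(\widehat d)\toP G,
\]
where
\[
\Sigma=\frac{4+\pi^2}{2}\,G\odot G^{-1}+\frac{4-\pi^2}{2}\,\Id .
\]
\end{theorem}

The proof has three steps. We obtain a law of large numbers and a central limit theorem for the normalized periodogram. We compare partial sums of $J$ and $I$ by moving $P$ onto the weights. We then pass from partial sums to the criterion. Appendix~\ref{app:main} carries out these steps.

\subsection{Counterexamples}

In parts (a)--(e) below, $l=1$, $\Theta=[-0.49,0.49]$, and $X$ is Gaussian fractional noise with $f(\lambda)=|2\sin(\lambda/2)|^{-2d^0}$. Thus $G=1$, and $X$ satisfies the hypotheses of \cite[Theorem~2]{zz} for every $\alpha<2$. For Haar wavelets, $T$ and $b$ are powers of two, and $P$ averages over the blocks $\{1,\dots,b\},\{b+1,\dots,2b\},\dots$. We take $\eta_T\asymp(\log T/T)^{1/2}$ and $1/m+m/T\to0$.

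\begin{theorem}\label{thm:counter}
\leavevmode
\begin{itemize}
\item[(a)] For Haar wavelets with literal thresholds and $m\le b$, we have $\widehat d=0$ almost surely for large $T$, whatever $d^0$ is.
\item[(b)] For every estimator of the form \eqref{eq:J}, if $d^0=0$ and $m=o(b)$, then $\sqrt m\,\widehat d\toP0$.
\item[(c)] Use Haar wavelets with hard literal thresholds. Let $d^0=-1/8$, and let $m\asymp T^a$ be a multiple of $b$, with $\delta<a\le2\delta$ and $a<4/5$. Then $\sqrt m\,(\widehat d-d^0)\toP+\infty$.
\item[(d)] Use Haar wavelets with soft literal thresholds, leaving the constant coefficient unchanged. If $\delta=0.01$, $m=\lfloor T^{1/4}\rfloor$ and $d^0=-0.4$, then $\widehat d\toP0$.
\item[(e)] Let $d^0=0$, and replace the thresholds in \eqref{eq:J} by $C(\log T/T)^{1/2}$ with $C$ large. Then $\mathbb P(\widehat d=0)\to1$.
\item[(f)] No estimator of $G$ attains the bound $O((\log T/T)^{2n/(2n+1)})$, $n\ge1$, claimed for the expected error over Besov balls $\mathcal B^n_{p,q}$ in \cite[Theorem~1]{zz}. For the standard space $\mathcal B^1_{2,2}$, the bound also fails for the mean squared error.
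\end{itemize}
\end{theorem}

The bandwidth $m=\lfloor\exp\sqrt{\log T}\rfloor$ meets every condition in \cite{zz} and is $o(T^\delta)$ for every $\delta>0$. So (a) and (b) refute the two halves of the printed main theorem. Parts (a) and (c) show that the exponents $\delta$ and $2\delta$ are sharp, and (d) shows that the second term of $r_T$ cannot be omitted. Part (e) shows that the larger, universal thresholds do not restore normality.

\section{Applications}\label{sec:app}

\subsection{The ASE with Its Original Thresholds}

Let $\eta_T\lesssim(\log T/T)^{1/2}$ and $\min_pd_p^0>-1/4$, which includes all long-memory cases. The second term of $r_T$ then tends to zero. After multiplication by $\sqrt m\log m$ it is $O((m/T)^{1/2-2\gamma}\log^{5/2}T)$, which tends to zero under Assumption~\ref{a3}. Hence the conditions on $r_T$ in Theorem~\ref{thm:main} follow from
\[
T^\delta=o(m)\qquad\text{and}\qquad T^\delta\log^2m=o(\sqrt m),
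\]
respectively. For the default $\delta=0.01$ of \cite{zz}, the normality statement covers $m\asymp T^a$ whenever $0.02<a<2\alpha/(1+2\alpha)$.

\subsection{Ordinary and Smoothed Periodograms}

For $J=I$, Theorem~\ref{thm:main} is Shimotsu's theorem, on an arbitrary compact $\Theta$. It does not need the constant conditional third and fourth moments that are customary in this literature, as in \cite[Assumption~B2]{rob08}.

Next let $J=PI$, where $P$ is convolution with symmetric nonnegative weights of size $O(1/b)$, supported on $[-b,b]$ and summing to one. The proof of Lemma~\ref{lem:wave} applies unchanged for any $b\ge1$, with $\eta_T=0$. Under the remaining hypotheses of Theorem~\ref{thm:main}, we get consistency if $b=o(m)$ and normality if $b\log^2m=o(\sqrt m)$, for all $d^0\in(-1/2,1/2)^l$. For these windows and mean-zero data, this proves what Pumi and Lopes~\cite[Section~5.1]{pl} supported by simulation.

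\section{Conclusions, Discussions, and Prospects}\label{sec:con}

The ASE has the same limit law as the local Whittle estimator when the wavelets are fine enough and the thresholds small enough. Consistency of $J$ as a spectral estimator plays no role, because the criterion already averages over frequencies. We have not determined whether Assumption~\ref{a4} can be removed for general wavelets on the whole cube $[-1/2,1/2]^l$, nor the best logarithmic factors in the condition for normality.

\appendix
\section{Technical Lemmas}\label{app:tl}

Besides elementary facts, the proofs of Theorems~\ref{thm:G} and~\ref{thm:main} use two classical results.
\begin{itemize}
\item \emph{Schur and Oppenheim}~\cite{hj}. If $G,M\succeq0$, then $G\odot M\succeq0$ and $\det(G\odot M)\ge\det G\prod_pM_{pp}$.
\item \emph{Martingale central limit theorem}~\cite[Corollary~3.1]{hh}. Let $z_t=z_{T,t}$ be square-integrable martingale differences for $(\mathcal F_t)$. If $\sum_t\E(z_t^2\mid\mathcal F_{t-1})\toP\sigma^2$, a constant, and $\sum_t\E z_t^21_{\{|z_t|>c\}}\to0$ for each $c>0$, then $\sum_tz_t\tod\mathcal N(0,\sigma^2)$.
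\end{itemize}

Assumption~\ref{a1} is in force throughout. When an entry $(p,q)$ is under discussion, we write
\[
s=d_p^0+d_q^0\in(-1,1),\qquad s_-=\min(s,0).
\]
Let $\Psi_j=\Psi(\lambda_j,d^0)$ and $B_j=\Psi_j^{-1}A(\lambda_j)$. Then $B_jB_j^*\to G$ uniformly in $1\le j\le m$. Stack the innovations into a column $\eps$, and define matrices $U_j,V_j,R_j$ with $l$ square-summable rows by
\[
U_j\eps=\Psi_j^{-1}w_j,\qquad V_j\eps=T^{-1/2}\sum_{t=1}^T\e^{\ii t\lambda_j}\eps_t,\qquad R_j=U_j-B_jV_j .
\]
The product $V_jV_k^*$ is $\Id$ if $j\equiv k\pmod T$, and zero otherwise.

\begin{lemma}\label{lem:fejer}
There is $\lambda_*>0$ such that
\begin{align}
\|R_j\|_2^2+|R_jV_j^*|&\lesssim\log(2j)/j &&(0<\lambda_j\le\lambda_*),\label{eq:R}\\
\E|I_k^{pq}|&\lesssim\big((|k|+1)/T\big)^{-s} &&(|\lambda_k|\le\lambda_*).\label{eq:EI}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi(u)=T^{-1/2}\sum_{t=1}^T\e^{\ii tu}$. The transform $(M_t)\mapsto\sum_tM_t\e^{-\ii t\lambda}$ sends the blocks of $V_j$ to $\chi(\lambda_j-\lambda)\Id$ and those of $U_j$ to $\chi(\lambda_j-\lambda)\Psi_j^{-1}A(\lambda)$. By Parseval's identity, the left side of \eqref{eq:R} is at most
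\[
\int_{-\pi}^{\pi}\big(|\Delta(\lambda)|^2+|\Delta(\lambda)|\big)\,|\chi(\lambda_j-\lambda)|^2\dif\lambda,
\qquad \Delta(\lambda)=\Psi_j^{-1}\big(A(\lambda)-A(\lambda_j)\big).
\]
Recall that $|\chi(u)|^2\lesssim T/(1+T|u|)^2$ for $|u|\le3\pi/2$. On $[\lambda_j/2,2\lambda_j]$, the bound on $A'$ gives $|\Delta|\lesssim|\lambda-\lambda_j|/\lambda_j\le1$. This interval therefore contributes $O(\log(1+T\lambda_j)/(T\lambda_j))$.

Elsewhere, $|\lambda-\lambda_j|\asymp|\lambda|+\lambda_j$ and $|\Delta|^2+|\Delta|\lesssim1+\sum_p\lambda_j^{2d_p^0}f_{pp}(\lambda)$. Since $f_{pp}$ is integrable and is $O(|\lambda|^{-2d_p^0})$ near zero,
\begin{equation}\label{eq:far}
\int_{-\pi}^\pi\frac{1+\lambda_j^{2d_p^0}f_{pp}(\lambda)}{T(|\lambda|+\lambda_j)^2}\dif\lambda
\lesssim\frac1{T\lambda_j}\int_0^\infty\frac{1+x^{-2d_p^0}}{(1+x)^2}\dif x+\frac{\lambda_j^{2d_p^0}}{T}\lesssim\frac1j .
\end{equation}
This proves \eqref{eq:R}. In particular $\|U_j\|_2\lesssim1$, which gives \eqref{eq:EI} for $k\ne0$ because $I_{-k}=\overline{I_k}$. Finally, $2\pi\E I_0^{pp}=\int f_{pp}|\chi|^2\lesssim T^{2d_p^0}$ by \eqref{eq:far} with $j=1$. The Cauchy--Schwarz inequality handles $I_0^{pq}$.
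\end{proof}

For a finite-rank, square-summable matrix $K$ with $l\times l$ blocks $K_{tu}$, put $Q(K)=\eps^\top K\eps-\tr K$. Here $\eps^\top K\eps$ is a finite sum of products of $L^2$-convergent linear forms.

\begin{lemma}\label{lem:Q}
Suppose that $\sup_t\E|\eps_t|^4<\infty$.
\begin{itemize}
\item[(i)] $\E|Q(K)|^2\lesssim\|K\|_2^2$. If all $K_{tt}$ vanish, fourth moments are not needed.
\item[(ii)] Let $K=K_T$ be real, symmetric, and supported on $1\le t,u\le T$. If
\[
\|K\|\to0,\quad 2\|K\|_2^2\to\sigma^2,\quad\sum_t|K_{tt}|^2\to0,\quad\max_t\sum_u|K_{tu}|^2\lesssim1/T,
\]
then $Q(K)\tod\mathcal N(0,\sigma^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By truncation and Fatou's lemma, we may take $K$ finitely supported. Then
\[
Q(K)=\sum_t\eps_t^\top\sum_{u<t}(K_{tu}+K_{ut}^\top)\eps_u+\sum_t\tr K_{tt}(\eps_t\eps_t^\top-\Id).
\]
Both sums are martingales. The first has second moment $\sum_{u<t}|K_{tu}+K_{ut}^\top|^2$, since the conditional covariance of $\eps_t$ is $\Id$. The second has second moment $O(\sum_t|K_{tt}|^2)$.

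(ii) By (i), we may delete the diagonal blocks. Write $2K=L+L^\top$ with $L$ strictly block lower triangular. Then $Q(K)=\sum_tz_t$, where $z_t=\eps_t^\top y_t$ and $y=L\eps$. Also $L=K+\ii\widetilde K$ with $\widetilde K$ Hermitian. Taking the real part of $\tr L^4=0$ and applying H\"older's inequality gives
\[
\|K\|_4^4+\|\widetilde K\|_4^4=4\tr K^2\widetilde K^2+2\tr(K\widetilde K)^2\le6\|K\|_4^2\|\widetilde K\|_4^2 .
\]
Hence $\|L^\top L\|_2=\|L\|_4^2\lesssim\|K\|_4^2\le\|K\|\,\|K\|_2\to0$. By (i), the conditional variance satisfies
\[
\sum_t|y_t|^2=2\|K\|_2^2+Q(L^\top L)\toP\sigma^2 .
\]
Applying (i) to $L_t^\top L_t$, where $L_t$ is the $t$-th block row, gives $\E|y_t|^4\lesssim T^{-2}$. For any $c>0$,
\[
Tz_t^2\le c|\eps_t|^2+Tz_t^21_{\{T|y_t|^2>c\}},
\]
and the last term has mean $\E\, T|y_t|^21_{\{T|y_t|^2>c\}}\lesssim1/c$. Thus the variables $Tz_t^2$ are uniformly integrable, which implies the Lindeberg condition.
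\end{proof}

\section{Full Proofs for Theorems~\ref{thm:G} and~\ref{thm:main}}\label{app:main}

Put $Y_j=\Psi_j^{-1}I_j\Psi_j^{-*}$ and $Z_j=\Psi_j^{-1}J_j\Psi_j^{-*}$. Unmarked sums over $j$ run from $1$ to $m$.

\medskip\noindent\textbf{About the periodogram.}

\begin{lemma}\label{lem:per}
\leavevmode
\begin{itemize}
\item[(i)] $\max_{k\le m}\E|\sum_{j=1}^k(Y_j-G)|=o(m)$.
\item[(ii)] Let Assumption~\ref{a2} hold, and let $W_j$ be nonrandom Hermitian matrices with $|W_j|\lesssim1+\log(m/j)$. Then
\[
\E\Big|\sum_j\tr W_j(Y_j-G)\Big|\lesssim\sqrt m+m(m/T)^\alpha .
\]
If also Assumption~\ref{a3} holds and $m^{-1}\sum_j\tr(W_jG)^2\to\sigma^2$, then
\[
m^{-1/2}\sum_j\tr W_j(Y_j-G)\tod\mathcal N(0,\sigma^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_j=B_j^*W_jB_j$. Substituting $U_j=B_jV_j+R_j$ gives $\sum_j\tr W_jY_j=\eps^\top(K_0+2\re K_1+K_2)\eps$, where
\[
K_0=\re\sum_jV_j^*N_jV_j,\qquad K_1=\sum_jV_j^*B_j^*W_jR_j,\qquad K_2=\sum_jR_j^*W_jR_j .
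\]
The matrix $K_0$ is symmetric and block circulant on $1\le t,u\le T$. Since $\overline{V_j}=V_{-j}$ and $2m<T$, orthogonality gives
\begin{equation}\label{eq:K0}
\|K_0\|\le\max_j|N_j|,\quad 2\|K_0\|_2^2=\sum_j\tr N_j^2\lesssim m,\quad
(K_0)_{tt}=\frac1T\re\sum_jN_j=O\Big(\frac mT\Big).
\end{equation}
Moreover, $\tr K_0=\sum_j\tr W_jB_jB_j^*$.

(i) Take $W_j=W1_{\{j\le k\}}$ for a fixed Hermitian $W$. By Cauchy--Schwarz and \eqref{eq:R}, the terms $K_1$ and $K_2$ contribute $O(\sum_j\|R_j\|_2)=o(m)$ in $L^1$. We have $\tr K_0=k\tr WG+o(m)$. The off-diagonal part of $Q(K_0)$ is $O(\sqrt m)$ in $L^2$ by Lemma~\ref{lem:Q}(i). The diagonal part is at most a constant times
\[
m\,\Big|T^{-1}\sum_{t=1}^T(\eps_t\eps_t^\top-\Id)\Big| .
\]
This average of uniformly integrable martingale differences tends to zero in $L^1$. Indeed, after truncating and recentering conditionally, the bounded part is $O(T^{-1/2})$ in $L^2$ and the rest is uniformly small in $L^1$. All bounds are uniform in $k$.

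(ii) The rows of $V_1,\dots,V_m$ are orthonormal, so Pythagoras' theorem and \eqref{eq:R} give
\begin{equation}\label{eq:pyth}
\|K_1\|_2^2=\sum_j\|B_j^*W_jR_j\|_2^2\lesssim\log^4m .
\end{equation}
Again by \eqref{eq:R},
\[
|\tr K_1|+\E|\eps^\top K_2\eps|\lesssim\sum_j|W_j|\big(|R_jV_j^*|+\|R_j\|_2^2\big)\lesssim\log^3m .
\]
Lemma~\ref{lem:Q}(i) and $B_jB_j^*=G+O(\lambda_j^\alpha)$ now yield
\[
\E\Big|\sum_j\tr W_j(Y_j-G)-Q(K_0)\Big|\lesssim\log^3m+m(m/T)^\alpha .
\]
The first claim follows from $\E Q(K_0)^2\lesssim m$. For the second, the right side is $o(\sqrt m)$, and $\sum_j\tr N_j^2=\sum_j\tr(W_jG)^2+o(m)$. All block rows of a circulant matrix have the same norm. Hence, by \eqref{eq:K0}, Lemma~\ref{lem:Q}(ii) applies to $K_0/\sqrt m$.
\end{proof}

\noindent\textbf{About the wavelets.}

\begin{lemma}\label{lem:wave}
If $r_T\to0$, then $\E|Z_j^{pq}|\lesssim(j/m)^{s_-}$ for $1\le j\le m$, and
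\[
\max_{k\le m}\E\Big|\sum_{j=1}^k(Z_j-Y_j)\Big|\lesssim mr_T .
\]
\end{lemma}

\begin{proof}
For $J=I$ this follows from \eqref{eq:EI}. Otherwise $b=o(m)$. Fix $(p,q)$ and omit it from the notation. For $1\le j\le m$ and $1\le n\le T$,
\begin{equation}\label{eq:avg}
\frac{\lambda_j^s}{n}\sum_{|h-j|\le n}\E|I_h|\lesssim\Big(\frac j{j+n}\Big)^s .
\end{equation}
If $\lambda_{j+n}\le\lambda_*$, this follows by summing \eqref{eq:EI}, separately for $n\le j/2$ and $n>j/2$. If not, then $n\asymp T$, and it follows from $\sum_{h=1}^T\tr I_h=(2\pi)^{-1}\sum_t|X_t|^2$. Taking $n=b$ shows that $\lambda_j^s\E|(PI)_j|\lesssim(j/m)^{s_-}$.

\emph{Thresholding.} Since $|\tau(z,\rho)-z|\le\rho$, level $i$ contributes $O(\eta_Tn^{-1}\sum_{|h-j|\le n}|I_h|)$ to $J_j-(PI)_j$, for some $n\asymp T2^{-i}$ with $n\le T$. There are $O(\log T)$ levels, so \eqref{eq:avg} gives
\[
\lambda_j^s\,\E|J_j-(PI)_j|\lesssim\eta_T(j/T)^{s_-}\log T\le r_T(j/m)^{s_-}.
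\]
This proves the first claim. These errors sum to $O(mr_T)$ because $s_->-1$.

\emph{Smoothing.} Let $v_j=(\Psi_j^{-1})_{pp}(\Psi_j^{-*})_{qq}$ for $1\le j\le k$, and $v_j=0$ otherwise. For $1\le j\le k$ we have $|v_j|=\lambda_j^s$, and for $1\le j<k$ we have $|v_{j+1}-v_j|\lesssim\lambda_j^s/j$. By symmetry of $P$,
\[
\sum_jv_j(PI-I)_j=\sum_{h=1-b}^{k+b}(Pv-v)_hI_h .
\]
We bound the $L^1$ norm term by term, using \eqref{eq:EI}.
\begin{itemize}
\item For $h\le2b$, we have $|(Pv)_h|\lesssim(b/T)^s$ and $|v_h|\,\E|I_h|\lesssim1$. These terms contribute $O(b)$.
\item For $h>2b$ with $|h-k|\le b$, we have $|(Pv-v)_h|\lesssim\lambda_h^s$. These also contribute $O(b)$.
\item For $2b<h<k-b$, we have $|(Pv-v)_h|\lesssim\lambda_h^sb/h$, because the rows of $P$ sum to one. These contribute $O(b\log(2+m/b))$.
\end{itemize}
The total is $O(mr_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
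We have $\widehat G(d^0)=m^{-1}\re\sum_jZ_j$. Apply Lemma~\ref{lem:wave} and then Lemma~\ref{lem:per}, with constant weights in part (ii).
\end{proof}

\noindent\textbf{About the criterion.} Put $\theta=d-d^0$, $\nu_j=\log\lambda_j-\bar\ell$, and $\zeta_j=\nu_j+\ii(\lambda_j-\pi)/2$. Then $\sum_j\nu_j=0$. By Stirling's formula, uniformly in $j\le m$,
\[
\zeta_j=\zeta(j/m)+o(1),\qquad\text{where}\quad\zeta(x)=1+\log x-\ii\pi/2 .
\]
For $0\le\kappa<1$, define
\[
H_T^\kappa(\theta)_{pq}=\frac1m\sum_{\kappa m<j\le m}\re\big[\e^{\zeta_j\theta_p+\bar\zeta_j\theta_q}Z_j^{pq}\big],
\qquad
M^\kappa(\theta)_{pq}=\re\int_\kappa^1\e^{\zeta\theta_p+\bar\zeta\theta_q}\dif x,
\]
and $H^\kappa=G\odot M^\kappa$. Since
\begin{equation}\label{eq:GH}
\widehat G(d)_{pq}=\e^{\bar\ell(\theta_p+\theta_q)}H_T^0(\theta)_{pq},
\end{equation}
the criterion \eqref{eq:crit} equals $F_T(\theta)=\log|\det H_T^0(\theta)|$ up to an additive constant. Write $\widehat\theta=\widehat d-d^0$. The next lemma uses nothing about the data beyond its stated hypotheses.

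\begin{lemma}\label{lem:crit}
Suppose that Assumption~\ref{a4} holds and that
\begin{equation}\label{eq:H}
\E|Z_j^{pq}|\lesssim(j/m)^{s_-},\qquad
\omega_T:=\frac1m\max_{k\le m}\E\Big|\sum_{j=1}^k(Z_j-G)\Big|\to0 .
\end{equation}
Then $\widehat\theta\toP0$ and $H_T^0(\widehat\theta)\toP G$. If $d^0$ is interior to $\Theta$, then with probability tending to one,
\[
\widehat\theta=-\big(\Sigma^{-1}+\op(1)\big)\nabla F_T(0).
\]
\end{lemma}

\begin{proof}
\emph{Uniform convergence.} We claim that $H_T^\kappa\toP H^\kappa$ with two derivatives, uniformly on compact subsets of $\mathbb R^l$ if $\kappa>0$, and of $\mathcal U-d^0$ if $\kappa=0$.

Fix $(p,q)$, and choose $\mu$ strictly below the minimum of $\theta_p+\theta_q$ on the compact set. If $\kappa=0$, the definition of $\mathcal U$ allows us to require $\mu+s_->-1$. Let $g_j(\theta)$ be $\e^{\zeta_j\theta_p+\bar\zeta_j\theta_q}$ or one of its derivatives of order at most two. Uniformly in $\theta$, we have $|g_j|\lesssim(j/m)^\mu$ and $|g_{j+1}-g_j|\lesssim(j/m)^\mu/j$. Summation by parts and \eqref{eq:H} give
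\[
\E\sup_\theta\Big|\frac1m\sum_{\kappa m<j\le m}g_j(Z_j-G)^{pq}\Big|
\lesssim\omega_T+\frac1m\sum_{\kappa m<j\le m}\Big(\frac jm\Big)^{\mu-1}\min\Big\{\omega_T,\Big(\frac jm\Big)^{1+s_-}\Big\}.
\]
This tends to zero by dominated convergence, since $x^{\mu+s_-}$ is integrable on $(\kappa,1)$. The remaining sums $m^{-1}\sum_{j>\kappa m}g_jG_{pq}$ converge uniformly to their integrals, by Riemann approximation with the integrable majorant $x^\mu$. This proves the claim.

\emph{Consistency.} The matrix $M^\kappa$ is the real part of a Gram matrix, so Oppenheim's inequality gives
\begin{equation}\label{eq:opp}
\det H^\kappa(\theta)\ge\det G\prod_ph_\kappa(\theta_p),\qquad h_\kappa(u)=\int_\kappa^1(\e x)^{2u}\dif x .
\end{equation}
As $\kappa\downarrow0$, $h_\kappa(u)$ increases to $h_0(u)$, which is $\e^{2u}/(1+2u)$ for $u>-1/2$ and $+\infty$ otherwise. Thus $h_0\ge1$, with equality only at zero. The open sets $\{\theta:\prod_ph_\kappa(\theta_p)>1\}$ therefore increase to $\mathbb R^l\setminus\{0\}$. Given $c>0$, one of them contains the compact set $\mathcal C=\{\theta\in\Theta-d^0:|\theta|\ge c\}$. For this $\kappa>0$, we have $\min_{\mathcal C}\det H^\kappa>\det G$.

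Under Assumption~\ref{a4}(i), $H_T^0\succeq H_T^\kappa$ with probability tending to one, and $H_T^\kappa\toP H^\kappa$. Under (ii), $H_T^0\toP H^0\succeq H^\kappa$. Both limits are uniform on $\mathcal C$ and positive definite. In either case,
\[
\inf_{\mathcal C}\det H_T^0\ge\min_{\mathcal C}\det H^\kappa-\op(1),\qquad\text{whereas}\quad\det H_T^0(0)\toP\det G .
\]
Hence $\mathbb P(\widehat\theta\in\mathcal C)\to0$. Uniform convergence near zero then gives $H_T^0(\widehat\theta)\toP G$.

\emph{Hessian.} Near zero, $F_T$ converges with two derivatives to $F=\log\det H^0$. Direct integration gives
\[
M^0(\theta)_{pq}=\frac{\e^{\theta_p+\theta_q}}{1+\theta_p+\theta_q}\cos\frac{\pi(\theta_p-\theta_q)}2
=1+\frac{(\theta_p+\theta_q)^2}2-\frac{\pi^2(\theta_p-\theta_q)^2}8+O(|\theta|^3).
\]
The rows of $G\odot G^{-1}$ sum to one. Consequently,
\[
F(\theta)-F(0)=\sum_{p,q}(G\odot G^{-1})_{pq}\big(M^0(\theta)_{pq}-1\big)+O(|\theta|^4)
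=\tfrac12\theta^\top\Sigma\theta+O(|\theta|^3).
\]
By \eqref{eq:opp} with $\kappa=0$, the left side is at least $2|\theta|^2+O(|\theta|^3)$. Hence $\Sigma\succeq4\,\Id$. If $d^0$ is interior, then with probability tending to one,
\[
0=\nabla F_T(\widehat\theta)=\nabla F_T(0)+\Big(\int_0^1\nabla^2F_T(x\widehat\theta)\dif x\Big)\widehat\theta
=\nabla F_T(0)+\big(\Sigma+\op(1)\big)\widehat\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:per}(i) and~\ref{lem:wave} give \eqref{eq:H}, so Lemma~\ref{lem:crit} proves consistency.

For normality, fix $u\in\mathbb R^l$, let $D=\diag(u)$, and let $\dot H$ be the derivative of $H_T^0$ at zero in direction $u$. For a real symmetric matrix $S$, the weights $W_j=\zeta_jSD+\bar\zeta_jDS$ are Hermitian, and $\sum_j\tr W_jG=2\tr(SDG)\sum_j\nu_j=0$. Hence
\[
\sqrt m\tr S\dot H=\frac1{\sqrt m}\sum_j\tr W_j(Z_j-G)=\frac1{\sqrt m}\sum_j\tr W_j(Y_j-G)+\Op(r_T\sqrt m\log m).
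\]
The last step uses summation by parts, Lemma~\ref{lem:wave}, and $|W_m|+\sum_{j<m}|W_{j+1}-W_j|\lesssim\log m$. Since $S$ is arbitrary, Lemma~\ref{lem:per}(ii) shows that $\sqrt m\,\dot H=\Op(1)$. Therefore
\[
\sqrt m\,u^\top\nabla F_T(0)=\sqrt m\tr H_T^0(0)^{-1}\dot H=\sqrt m\tr G^{-1}\dot H+\op(1).
\]
For $S=G^{-1}$, we have $\tr(W_jG)^2=2\re(\zeta_j^2)|u|^2+2|\zeta_j|^2u^\top(G\odot G^{-1})u$. Since $\int_0^1(1+\log x)^2\dif x=1$, the average over $j$ tends to
\[
2\Big(1-\frac{\pi^2}4\Big)|u|^2+2\Big(1+\frac{\pi^2}4\Big)u^\top(G\odot G^{-1})u=u^\top\Sigma u .
\]
Lemma~\ref{lem:per}(ii) and the Cram\'er--Wold device give $\sqrt m\,\nabla F_T(0)\tod\mathcal N(0,\Sigma)$. By Lemma~\ref{lem:crit}, $\sqrt m\,\widehat\theta\tod\mathcal N(0,\Sigma^{-1})$. Finally, $\bar\ell\,\widehat\theta=\Op(\log T/\sqrt m)=\op(1)$, so \eqref{eq:GH} gives $\widehat G(\widehat d)\toP G$.
\end{proof}

\section{Full Proofs for Theorem~\ref{thm:counter}}\label{app:counter}

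For $l=G=1$, Lemma~\ref{lem:crit} reads
\begin{equation}\label{eq:scalar}
\widehat d-d^0=-\Big(\frac12+\op(1)\Big)\frac1m\sum_j\nu_jZ_j .
\end{equation}
Once $\eta_T<1$, a literal threshold leaves a coefficient unchanged under the hard rule and multiplies it by $1-\eta_T$ under the soft rule.

\medskip\noindent\textbf{About (a).} Here $J_1=\dots=J_m>0$ almost surely, so the criterion is $\log J_1+\log(m^{-1}\sum_j\e^{2d\nu_j})$. Since $\sum_j\nu_j=0$, Jensen's inequality shows that its unique minimizer is zero.

\medskip\noindent\textbf{About (b).} The ordinates $I_k=I_{-k}$, $0\le k\le T/2$, are independent exponential or $\chi_1^2$ variables with mean one. For nonconstant $\varphi\in\mathfrak J$, the coefficient $\langle\varphi,I\rangle=\langle\varphi,I-1\rangle$ therefore has second moment $O(1/T)$. Let $c_T$ be the constant term of $J$, so that $c_T\to1$ in $L^1$. Since $|\tau(z,\rho)|\le|z|$,
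\[
\E|J_j-c_T|\lesssim\sum_i2^{i/2}T^{-1/2}\lesssim b^{-1/2}.
\]
Thus \eqref{eq:H} holds, as does Assumption~\ref{a4}(ii). The constant $c_T$ cancels in \eqref{eq:scalar}, leaving $\sqrt m\,\widehat d=\Op(\sqrt{m/b})$.

\medskip\noindent\textbf{About (c).} Here $J=PI$ and $b=o(m)$, so \eqref{eq:scalar} applies. Let $\av_n$ denote the average over $j$ in the $n$-th block. Then
\[
\sum_j\nu_jZ_j=\sum_{h=1}^mc_hY_h,\qquad c_h=h^{1/4}\av_n(\nu_jj^{-1/4})\quad\text{for $h$ in block $n$}.
\]
We have $|c_h|\lesssim1+\log(m/h)$, by direct summation in the first block and because $j\asymp h$ in the others. Lemma~\ref{lem:per}(ii) with $\alpha=2$ gives $\sum_hc_h(Y_h-1)=\Op(\sqrt m)$.

Put $e_n=\av_n(j^{1/4})\av_n(j^{-1/4})-1$. This is half the average of $(j^{1/4}-k^{1/4})^2/(jk)^{1/4}$ over pairs in block $n$. Hence $0\le e_n\lesssim n^{-2}$, and $e_1\to1/15$. Since $\nu_j$ increases and $j^{-1/4}$ decreases, Chebyshev's sum inequality gives
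\[
\sum_hc_h\le b\sum_n(1+e_n)\av_n(\nu_j)=b\sum_ne_n\av_n(\nu_j)\le b\big(O(1)-e_1\log(m/b)\big).
\]
The last step uses $\nu_j\le1+\log(j/m)$. As $\sqrt m\lesssim b$ and $m/b\to\infty$, we get $m^{-1/2}\sum_j\nu_jZ_j\toP-\infty$. Now apply \eqref{eq:scalar}.

\medskip\noindent\textbf{About (d).} Here $J=(1-\eta_T)PI+\eta_Tc_T$, where $c_T=(2\pi T)^{-1}\sum_tX_t^2$. By the ergodic theorem, $c_T$ converges in $L^1$ to a constant $c>0$. By \eqref{eq:avg}, $\E(PI)_j\lesssim(m/T)^{0.8}=o(\eta_T)$ uniformly in $j\le m$. So $J/\eta_T$ satisfies the hypotheses of Lemma~\ref{lem:crit} with $(0,c)$ in place of $(d^0,G)$. Rescaling $J$ does not change the minimizer, and hence $\widehat d\toP0$.

\medskip\noindent\textbf{About (e).} As in (b), each nonconstant coefficient is a weighted sum of independent centered sub-exponential variables. The weights have sum of squares $O(1/T)$ and maximum $O((Tb)^{-1/2})$. For large $C$, Bernstein's inequality shows that the coefficient exceeds its threshold with probability $O(T^{-2})$. There are at most $T$ coefficients. Thus $J$ is a positive constant with probability tending to one, and the argument for (a) applies.

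\medskip\noindent\textbf{About (f).} We use Le Cam's two-point method. Compare the scalar Gaussian processes with spectral densities $f_0$ and $f_0+g_T$, where $f_0>0$ is a small constant and $g_T\ge0$ is smooth and even. Both have $d^0=0$, and their values of $G$ differ by $g_T(0)$.

Their covariance matrices are $2\pi f_0\Id$ and $2\pi f_0(\Id+\Gamma)$, where $\Gamma\succeq0$ and $\|\Gamma\|_2^2\lesssim T\int g_T^2$ by Parseval's identity. The Kullback--Leibler divergence of the second law from the first is
\[
\tfrac12\big(\tr\Gamma-\log\det(\Id+\Gamma)\big)\le\tfrac14\|\Gamma\|_2^2 .
\]
If $T\int g_T^2$ is a small enough constant, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $g_T(0)/2$ with probability at least $1/4$ under one of the two laws.

Taking $g_T\equiv cT^{-1/2}$ forces an expected error of order at least $T^{-1/2}$, whereas $2n/(2n+1)\ge2/3$. Taking $g_T(\lambda)=cT^{-1/4}g(T^{1/2}\lambda)$, for a smooth even bump $g\ge0$ with $g(0)=1$, forces a mean squared error of order at least $T^{-1/2}$. In this second case $\int(g_T')^2\lesssim c^2$, so $g_T$ is small in $\mathcal B_{2,2}^1$. For small $f_0$ and $c$, both pairs of densities lie in the relevant ball. They are positive and of bounded variation, their covariances have uniformly bounded absolute sums, and all higher cumulants vanish. They therefore meet the hypotheses of \cite[Theorem~1]{zz}. \hfill$\square$

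\end{document}
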